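# A SHORT PROOF THAT KERNEL DECLARATIVE NETS ARE EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep declarative network (DDN) specifies a layer by an optimisation problem, and a deep equilibrium model (DEQ) specifies one by a fixed point equation. Tsuchida et al. (2022) showed that a DDN layer which fits a kernelised generalised linear model (kGLM) is a DEQ layer whose weights can be read off from the kernel. We give a simpler proof. The hidden layer and the readout of this DEQ evaluate one function at two sets of points, and a vanishing gradient puts that function at distance zero from the fitted predictor. No matrix is inverted, so the kernel matrix may be singular. One further inequality shows that the fixed point is unique and replaces the original contraction argument. The ingredients are classical, and together they prove the equivalence without either of its two original assumptions.

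## 1 INTRODUCTION

An implicit layer is described by a condition that its output must meet. In a DEQ the condition is a fixed point equation (Bai et al., 2019), and in a DDN it is optimality (Gould et al., 2021). Tsuchida et al. (2022) matched the two descriptions when the optimisation problem is a kGLM. Their proof first derives the hidden layer from stationarity. It then derives the readout by inverting the activation and the kernel matrix. To conclude that the two networks agree, it finally bounds a Jacobian and applies Banach's fixed point theorem. Each of the last two stages needs an assumption of its own. We ask: (1) *Can the hidden layer and the readout be obtained in a single step?* (2) *Is either assumption needed?*

**Contributions.** (1) We prove their main theorem, for every positive semidefinite kernel matrix, from one identity between functions (Theorem 1). Evaluating the identity at the training points gives the hidden layer, and evaluating it at the test points gives the readout. (2) We replace the contraction argument by the sign of one inner product (Proposition 2). The two networks are therefore equivalent with neither assumption (Corollary 3). Earlier uses of these ideas are credited in § 5.

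**Notation.** Statements of Tsuchida et al. (2022) carry the prefix T, so their main theorem is Theorem T3. Let $k$ be a positive semidefinite (PSD) kernel on a set $\mathbb X$. Let $X=(x_1,\dots,x_n)$ be training coordinates with targets $Y\in\mathbb Y^n\subseteq\mathbb R^n$, and let $\widetilde X$ be any finite list of test coordinates. Write $k(\widetilde X,X)$ for the matrix of kernel values, $K=k(X,X)$, and $k(\cdot,X)d=\sum_i d_i\,k(\cdot,x_i)$ for $d\in\mathbb R^n$. The norm in the reproducing kernel Hilbert space $\mathcal H_k$ (Aronszajn, 1950) satisfies

$$\|k(\cdot,X)d\|_{\mathcal H_k}^2=d^\top Kd. \tag{1}$$

Scalar functions act on vectors entrywise.

**Example implication of result.** Take Poisson regression with a Gaussian prior, regularisation $\lambda=1$, kernel $k\equiv1$ and counts $Y=(0,2)$. With $t=\alpha_1+\alpha_2$, the kGLM objective is $-2t+2e^t+t^2/2$. It is minimised at $t=0$, so the fitted predictor is zero. The corresponding DEQ is

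$$z_1=z_2=\exp(2-z_1-z_2),\qquad\text{with readout } 2-z_1-z_2.$$

Its only fixed point is $(1,1)$, where the readout is zero, as our results predict. The original equivalence does not cover this case. The matrix $K$ is singular, and the Jacobian of the layer at $(1,1)$ has eigenvalue $-2$, so the layer is not a contraction near that point in any norm.

## 2 DEEP EQUILIBRIUM MODELS

The DEQs considered here have weight matrices $W_1,W_2,W_3,V_1,V_2$ and activations $\sigma,\rho,T$. On input $Y$, the model finds an *embedding* $z\in\mathbb R^n$ satisfying

$$z=\sigma\big(W_1z+W_2T(Y)+W_3\rho(z)\big), \tag{2}$$

and returns the *readout*

$$V_1\big(z+\rho(z)\big)+V_2T(Y). \tag{3}$$

**Existence and uniqueness of fixed points.** For general weights, (2) may have no solution or several. Tsuchida et al. (2022) exclude both possibilities through Assumption T2, which requires

$$\|K/\lambda\|\,\sup_{z\in\mathcal Z}|A''(z)|\,\|I+\operatorname{diag}\rho'(z)\|<1$$

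on an open strictly convex set $\mathcal Z$, with $A$ and $\lambda$ as in § 3.1. This condition limits the size of the weights. We use their sign instead: the recurrent weights that come from a kGLM are negative semidefinite.

## 3 EXACT EQUIVALENCE BETWEEN DDNS AND DEQS FROM ONE IDENTITY

### 3.1 Setting: a kGLM as a declarative node

**Inner problem.** Let $T$ be the sufficient statistic and $A:\mathbb R\to\mathbb R$ the log partition function of a regular minimal exponential family. We use only that $A$ is differentiable and strictly convex. Let $\lambda>0$, let $q$ be a positive, differentiable, log-concave prior factor on $\mathbb R^n$, and put $Q=-\log q$. The kGLM objective is

$$J(\alpha)=-\alpha^\top KT(Y)+\mathbb 1^\top A(K\alpha)+Q(K\alpha)+\tfrac\lambda2\,\alpha^\top K\alpha,\qquad\alpha\in\mathbb R^n. \tag{4}$$

A minimiser $\alpha^*$ defines the predictor $f^*=k(\cdot,X)\alpha^*$. Theorem T3 takes the minimiser as given. For completeness, Appendix A checks that one exists.

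We write $Q'$ for the gradient of $Q$. A map between vectors is called *non-decreasing* if its $i$th output is non-decreasing in its $i$th input, for every $i$. For entrywise maps, such as those of Tsuchida et al. (2022), this is ordinary monotonicity.

**Deep declarative network.** Given examples $(X_s,Y_s,\widetilde X_s,\widetilde Y_s)$ for $s=1,\dots,N$, let $f_s^*$ be a predictor fitted to $(X_s,Y_s)$ by minimising (4). For a loss $\mathcal L$ and a network $\mathcal F_\gamma$, the DDN training problem is

$$\min_\gamma\ \sum_{s=1}^N\mathcal L\Big(\widetilde Y_s,\ \mathcal F_\gamma\big(f_s^*(\widetilde X_s)\big)\Big). \tag{5}$$

### 3.2 Main result: deriving the layer and the readout together

Strict convexity makes $A'$ strictly increasing, and hence invertible on its range. We take the activations and weights of Theorem T3:

$$\begin{gathered}\sigma=A',\qquad \rho=Q'\circ\sigma^{-1},\\ W_2=-W_1=-W_3=\lambda^{-1}K,\qquad V_2=-V_1=\lambda^{-1}k(\widetilde X,X).\end{gathered} \tag{6}$$

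The following three statements are proved in Appendix B.

**Theorem 1.** *Let $\alpha^*$ be any minimiser of (4), and put $f^*=k(\cdot,X)\alpha^*$ and $z^*=A'(K\alpha^*)$. With the choices (6), the maps $\sigma$ and $\rho$ are non-decreasing, $z^*$ solves (2), and for every $\widetilde X$,*

$$f^*(\widetilde X)=V_1\big(z^*+\rho(z^*)\big)+V_2T(Y). \tag{7}$$

This contains Theorem T3. That theorem asserts (7) for at least one solution of (2), and only under Assumption T1, which says that $K$ is strictly positive definite. In fact there is never a second solution.

**Proposition 2.** *With the choices (6), equation (2) has at most one solution.*

Any solver that finds a fixed point therefore returns the kGLM prediction. This gives the equivalence of Corollaries T5 and T6, without Assumptions T1 and T2 or the auxiliary set $\mathcal Z$.

**Corollary 3.** *For each $s$, form the weights (6) from $X_s$ and $\widetilde X_s$. Then (2) with input $Y_s$ has exactly one solution $z_s^*$. Replacing each $f_s^*(\widetilde X_s)$ in (5) by the readout (3) at $z_s^*$ leaves the objective unchanged for every $\gamma$. If $X_s$ and $\widetilde X_s$ do not depend on $s$, neither do the weights.*

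### 3.3 Remarks on the hypotheses

**Restricted domains.** The function $A$ may be finite only on an open interval, and $q$ may be positive only on an open convex set. The domain of $J$ is then open, so its gradient still vanishes at any minimiser. Theorem 1 and Proposition 2 hold with the same proofs, and Corollary 3 holds whenever the inner minimisers exist.

**Convergence of iteration.** A contraction also guarantees that repeatedly applying the layer converges to the fixed point. We make no such claim, and the fixed point in the example of § 1 is unstable under this iteration. A norm bound remains useful for that solver, although the equivalence does not depend on one.

## 4 COMPARISON OF PROOFS

Both proofs start from $\nabla J(\alpha^*)=0$. The table shows what each does next.

| Conclusion | Tsuchida et al. (2022), Appendices B and D | This paper, Appendix B |
|---|---|---|
| Hidden layer (2) | Rearrange the stationarity equation and apply $\sigma$ | Evaluate identity (9) at $X$ and apply $\sigma$ |
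| Readout (7) | Recover $\alpha^*$ from $z^*$ through $\sigma^{-1}$ and $K^{-1}$, then substitute the layer equation | Evaluate the same identity at $\widetilde X$ |
| Uniqueness | Mean value theorem, derivative test for contractions, Jacobian bound, Banach's theorem | One inequality |
| Extra hypotheses | Invertible $K$, a norm bound, differentiable $\rho$ | None |

The original proof of Theorem T3 is already short. For that theorem, the saving is the second of its two derivations, together with the matrix inverse and the hypothesis behind it. The saving is larger for the full equivalence of the networks, where no fixed point theorem is needed.

## 5 DISCUSSION AND CONCLUSION

**Related work.** The correspondence (6) is due to Tsuchida et al. (2022), and we know of no later proof of their theorem. Identity (9) expresses a regularised kernel predictor through derivatives of its loss, and identities of this kind are classical. One appears in Gaussian process classification, where it is derived using $K^{-1}$ (Rasmussen & Williams, 2006, § 3.4). Jaakkola & Haussler (1999) give a related dual formulation of kernel regression models.

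The general form of (9) is the quantitative representer theorem (Steinwart, 2003; De Vito et al., 2004). That theorem concerns minimisers over all of $\mathcal H_k$, so applying it to (4) requires an additional projection argument. Dinuzzo (2010, proof of Theorem 1) works with coefficients and is closest to our argument. He factors $K$ out of the optimality condition, as we do, and then uses a null space and range decomposition to obtain a particular minimiser. Applying (1) to the factored gradient avoids both the projection and the decomposition, and it treats every minimiser at once.

Proposition 2 uses the standard uniqueness argument for monotone operators (see Ryu & Boyd, 2016). Winston & Kolter (2020) applied monotone operator theory to DEQs. Their criterion covers (2) with the weights (6) when $\rho=0$ and $\sigma$ is a proximal map, a restriction that excludes the Poisson activation $\exp$. Tsuchida & Ong (2022) obtain uniqueness from strong convexity for a related layer arising in exponential family PCA. None of these results is invoked in our proofs.

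**Conclusion.** The DEQ attached to a kGLM evaluates a single kernel expansion, at the training coordinates in its hidden layer and at the test coordinates in its readout. Stationarity identifies this expansion with the fitted predictor, and convexity rules out any other fixed point. The equivalence thus holds for every PSD kernel and every $\lambda>0$.

## A BACKGROUND ON KERNELISED GENERALISED LINEAR MODELS

The two standard facts below are implicit in the setting of Theorem T3. We verify them for completeness.

**An expansion of norm zero vanishes everywhere.** Suppose $d^\top Kd=0$, and let $x\in\mathbb X$. Positive semidefiniteness at the points $(X,x)$ with coefficients $(d,t)$ gives $2t\,k(x,X)d+t^2k(x,x)\ge0$ for all real $t$. Hence $k(x,X)d=0$.

**A minimiser exists.** Adding an element of $\ker K$ to $\alpha$ does not change $J$, so it suffices to minimise over the range of $K$. On that subspace the last term of (4) is a positive definite quadratic form. The sum of the other terms is convex, so it lies above its tangent plane at $0$. Thus $J$ is continuous and coercive on the range of $K$, and it attains its minimum.

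## B PROOF OF MAIN RESULT

Define

$$c(z)=\lambda^{-1}\big(T(Y)-z-\rho(z)\big). \tag{8}$$

With the weights (6), the layer equation (2) reads $z=\sigma(Kc(z))$, and the readout (3) is $k(\widetilde X,X)c(z)$.

**Theorem 1 (restated).** *For any minimiser $\alpha^*$ of (4), the vector $z^*=\sigma(K\alpha^*)$ satisfies (2) and (7). The maps $\sigma$ and $\rho$ are non-decreasing.*

*Proof.* Put $d=\alpha^*-c(z^*)$. Since $A'(K\alpha^*)=z^*$ and $Q'(K\alpha^*)=\rho(z^*)$,

$$0=\nabla J(\alpha^*)=K\big(-T(Y)+z^*+\rho(z^*)+\lambda\alpha^*\big)=\lambda Kd.$$

By (1), the function $k(\cdot,X)d$ has norm zero. That is,

$$f^*=k(\cdot,X)\,c(z^*). \tag{9}$$

Evaluating (9) at $\widetilde X$ gives (7). Evaluating it at $X$ and applying $\sigma$ gives (2). Finally, $\sigma=A'$ and $Q'$ are non-decreasing by convexity, hence so are $\sigma^{-1}$ and $\rho=Q'\circ\sigma^{-1}$. □

**Proposition 2 (restated).** *Equation (2) has at most one solution.*

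*Proof.* Let $z$ and $w$ be solutions, and put $u=Kc(z)$, $v=Kc(w)$ and $e=c(z)-c(w)$. Then $z=\sigma(u)$, $w=\sigma(v)$ and $Ke=u-v$. By (8),

$$0\le\lambda e^\top Ke=-\big(A'(u)-A'(v)\big)^\top(u-v)-\big(Q'(u)-Q'(v)\big)^\top(u-v).$$

Since $A$ is strictly convex and $Q$ is convex, the right side is negative unless $u=v$. Hence $z=w$. □

*Proof of Corollary 3.* For each $s$, Theorem 1 gives a solution of (2) whose readout is $f_s^*(\widetilde X_s)$, and Proposition 2 shows that it is the only solution. The two objectives therefore agree term by term. The weights (6) depend on $s$ only through $X_s$ and $\widetilde X_s$. □
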